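# Optimal order of stability for signal recovery from frame coefficients with erasures at unknown locations

Claude

*Autonomous unpublished manuscript*

**Abstract** Han, Lv and Sun proved that total robustness characterizes stable recovery from erasures at unknown locations, but left the size of the stability constant undetermined. We find the smallest possible constant up to an absolute factor for real frames of fixed redundancy $\rho>2$ in high dimension, when between $2$ and $\delta(\rho)N$ of the $N$ coefficients are erased. It is of order $\sqrt{\rho/(\rho-2)}$. Uniformly random Parseval frames do not attain this order as $\rho\downarrow2$. For $1\le m=o(N)$ erasures, their constant converges in probability to $(\sqrt{2\rho}-1)/(\sqrt\rho-\sqrt2)$, which grows like $(\rho-2)^{-1}$. The better frames come from anticommuting matrices arranged along arithmetic progressions of frequencies, followed by a random restriction.

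**Keywords** frames, erasures, totally robust frames, stability constant, isoclinic subspaces, free probability

**MSC(2020)** 42C15, 60B20, 46L54

## 1 Introduction

The redundancy of a frame protects a signal against both noise and the loss of coefficients. When the receiver knows which coefficients are lost, the amplification of noise is governed by the lower frame bounds of the surviving subfamilies. These have been studied in detail (see [2, 9]).

Han and Sun [15] considered a receiver that gets the surviving coefficients in the correct order but without their indices. Han, Lv and Sun [14] called a frame *totally robust* with respect to $m$ erasures if such data always determine the signal. They showed that their reconstruction algorithm is stable precisely for these frames. For $N$ vectors in $\mathbb R^n$, they also showed that $N-m\ge2n-1$ is necessary, and that random frames are totally robust with probability one when $N-m\ge2n$. They pointed out that their stability result is qualitative, since the constant may be large.

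The threshold at redundancy two also appears in unlabeled sensing [23] and for linear deletion codes [3, 5]. These thresholds concern exact recovery, as does the probabilistic version of unknown-location recovery in [20]. For noisy ordered samples, Haghighatshoar and Caire [13] obtained an error bound for Gaussian frames of sufficiently large redundancy. Their bound does not tend to zero with the noise.

In this paper we ask how small the stability constant can be at a given redundancy, and whether random frames make it that small.

Let $\Phi=\{\varphi_i\}_{1\le i\le N}$ be a frame for $\mathbb R^n$ with analysis operator $Tf=(\langle f,\varphi_i\rangle)_{i=1}^N$. Throughout, frames are scaled so that $\|T\|\le1$, and repeated vectors are allowed. For $I=\{i_1<\dots<i_{N-m}\}$, write $T^If=(\langle f,\varphi_{i_l}\rangle)_{l=1}^{N-m}$.

**Definition 1.1.** The *stability constant* $C_m(\Phi)$ is the least $C$ such that
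$$\|f-g\|\le C\|T^If-T^Jg\|$$
for all $f,g\in\mathbb R^n$ and all index sets $I,J$ of size $N-m$. If there is no such $C$, we put $C_m(\Phi)=\infty$.

This constant is nondecreasing in $m$, and it is finite exactly when $\Phi$ is totally robust. It is also the best constant that any reconstruction map $R$ can achieve in the stability estimate
$$\|R(T^If+\varepsilon)-f\|\le C\|\varepsilon\|\quad\text{for all }f,I,\varepsilon. \tag{1.1}$$
Indeed, the choice $\varepsilon=T^Jg-T^If$ in (1.1) gives $C\ge C_m(\Phi)$. Conversely, Kirszbraun's theorem extends the map $T^If\mapsto f$ to $\mathbb R^{N-m}$ with Lipschitz constant $C_m(\Phi)$.

The first result holds for every frame.

**Theorem 1.2.** *Let $\rho=N/n>2$ and $2\le m<N$. Then*
$$C_m(\Phi)^2\ge\frac{\rho-1}{\rho-2}\,\max\Big\{1,\ \frac{2(m-1)}{m-2+\rho}\Big\}.$$

The main result shows that this bound has the correct order, even for a small positive fraction of erasures.

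**Theorem 1.3.** *For every $\rho>2$ and $A>8$ there are $\delta>0$ and $N_0$ with the following property. If $N\ge N_0$ and $n\le N/\rho$, then $\mathbb R^n$ has a Parseval frame $\Phi$ of $N$ vectors with*
$$C_m(\Phi)^2\le\frac{A\rho}{\rho-2}\qquad\text{for all }m\le\delta N.$$

For random frames we find the exact limit. A *uniformly random Parseval frame* is one for which $T\mathbb R^n$ is uniformly distributed among the $n$-dimensional subspaces of $\mathbb R^N$. The canonical Parseval frame of a standard Gaussian frame is an example.

**Theorem 1.4.** *Suppose that $n\to\infty$, $N/n\to\rho\in(2,\infty)$ and $1\le m=o(N)$. For a uniformly random Parseval frame,*
$$C_m(\Phi)\longrightarrow\frac{\sqrt{2\rho}-1}{\sqrt\rho-\sqrt2}\qquad\text{in probability}.$$

Thus, in high dimension with $2\le m=o(N)$, the optimal constant grows like $(\rho-2)^{-1/2}$ as $\rho\downarrow2$, whereas the constant of a random frame grows like $(\rho-2)^{-1}$. At the other extreme random frames are asymptotically optimal. If $m\to\infty$ and $m=o(N)$, the limits given by Theorems 1.2 and 1.4 both tend to $\sqrt2$ as $\rho\to\infty$.

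Theorem 1.3 is an existence result. We do not estimate $\delta$ or $N_0$, and we give no fast reconstruction algorithm. The exact optimal constant remains open.

Section 2 proves the lower bound, Section 3 gives the construction, and Section 4 treats random frames. Section 5 contains examples.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\mathbf e(x)=e^{2\pi ix}$. The cyclic shift $e_j\mapsto e_{j+1}$ is denoted by $S$, and $X^{(s)}=S^sXS^{-s}$. The coordinate projection onto a set $E$ is $1_E$, the restriction of $x$ to $I$ is $x_I$, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. For a subspace $V\subset\mathbb R^N$, let $a_m(V)$ be the largest $a$ such that
$$\|x_I-y_J\|^2\ge a\|x-y\|^2\qquad(x,y\in V,\ |I|=|J|=N-m). \tag{1.2}$$
For $V=T\mathbb R^n$ we have $C_m(\Phi)^2\ge1/a_m(V)$, with equality for Parseval frames. Every subspace arises from a Parseval frame, so we work with subspaces from now on.

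## 2 A lower bound for the stability constant

The bound comes from a shift of the coefficients combined with one further erasure.

*Proof of Theorem 1.2.* We may assume that $a=a_m(V)>0$. Fix $1\le s\le m-1$, and let $\mathcal R\subset\mathbb R^{N-s}$ be the range of
$$V\times V\ni(x,y)\mapsto r=(x_k-y_{k+s})_{k=1}^{N-s}.$$
If $r=0$, then $x=y$ by (1.2), and so $x$ is $s$-periodic. Hence $\dim\mathcal R\ge2n-s$, and $Lr=x-y$ defines a linear map of $\mathcal R$ onto $V$.

Omitting one coordinate of $r$ corresponds to $s+1\le m$ erasures. With $H=\mathrm{Id}-aL^*L$ on $\mathcal R$, we therefore have
$$r_k^2\le\|r\|^2-a\|Lr\|^2=\langle Hr,r\rangle\qquad(r\in\mathcal R,\ 1\le k\le N-s).$$
In particular $H$ is positive definite. Let $b_k$ be the projection of $e_k$ onto $\mathcal R$. Taking $r=H^{-1}b_k$ gives $\langle H^{-1}b_k,b_k\rangle\le1$, and summing over $k$ gives $\operatorname{tr}H^{-1}\le N-s$.

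Let $\mu_1,\dots,\mu_n>a$ be the eigenvalues of $(LL^*)^{-1}$, and let $\bar\mu$ be their mean. By convexity,
$$\frac{na}{\bar\mu-a}\le\sum_{i=1}^n\frac a{\mu_i-a}=\operatorname{tr}H^{-1}-\dim\mathcal R\le N-2n.$$
Consequently,
$$a\le\bar\mu\,\frac{\rho-2}{\rho-1}. \tag{2.1}$$

Now $\langle(LL^*)^{-1}z,z\rangle=\min\{\|r\|^2:Lr=z\}$. The choice $(x,y)=(z,0)$ gives $\bar\mu\le1$. The choice $(z/2,-z/2)$ gives
$$\bar\mu\le\frac12+\frac{\operatorname{tr}(PS^s)}{2n},$$
where $P$ is the projection onto $V$.

It remains to choose $s$. The matrix $m^{-1}(\sum_{j=0}^{m-1}S^j)^*(\sum_{j=0}^{m-1}S^j)$ is positive semidefinite with trace $N$. Its trace on $V$ is therefore at most $N$, that is,
$$n+2\sum_{s=1}^{m-1}\Big(1-\frac sm\Big)\operatorname{tr}(PS^s)\le N.$$
Hence some $s$ has $\operatorname{tr}(PS^s)\le(N-n)/(m-1)$. For this $s$ we get $\bar\mu\le(m-2+\rho)/(2(m-1))$, and (2.1) gives the theorem. □

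## 3 Construction of frames with optimal order of stability

We first build a space $V_0\subset\mathbb R^N$ of dimension almost $N/2$. Apart from a small proportion of its directions, it makes an angle of at least about $30^\circ$ with each of its shifts. A random restriction then takes care of the exceptional directions.

The use of anticommuting matrices to produce half-dimensional subspaces at equal angles is classical (see [7, 17]), and group orbits of isoclinic subspaces are studied in [8]. Here the angles must survive a shift that changes along the sequence. This requires the subspaces to be localized in time as well.

We begin with a packing of $\mathbb Z_q$ by arithmetic progressions. The use of characters with prescribed values is borrowed from the theory of group splittings (see [22]).

**Lemma 3.1.** *Let $k\ge2$ and $0<\eta<1$. There is an integer $M\ge1$ such that every sufficiently large prime $q$ admits a set $X=-X\subset\mathbb Z_q\setminus\{0\}$ with the following properties:*

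(i) *the sets $(M+i)X$, $0\le i<k$, are pairwise disjoint;*

(ii) *$k|X|\ge(1-\eta)q$;*

(iii) *$|\sum_{\omega\in X}\mathbf e(s\omega/q)|\le\eta|X|$ for every $s\not\equiv0\pmod q$.*

*Proof.* Take distinct primes $p_0,\dots,p_{k-1}>k$, and choose $M$ with $p_i\mid M+i$ for all $i$. Each $p_i$ divides only one of the numbers $M,\dots,M+k-1$, so these numbers are multiplicatively independent.

Let $\chi$ be a uniformly random multiplicative character modulo $q$ with $\chi(-1)=1$. For a fixed nonzero $(n_i)\in\mathbb Z^k$ and large $q$, we have $\prod(M+i)^{n_i}\not\equiv\pm1$. Thus $\prod\chi(M+i)^{n_i}$ has mean zero. By Weyl's criterion, $(\chi(M+i))_i$ becomes equidistributed on the $k$-torus as $q\to\infty$.

We can therefore choose even characters $\chi_q$ with $\chi_q(M+i)\to\mathbf e(\sqrt2+i/k)$ for each $i$. Their orders tend to infinity. Put
$$X=\{\omega\ne0:\ \chi_q(\omega)=\mathbf e(x)\text{ for some }0\le x\le(1-\eta/2)/k\}.$$
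For large $q$, the character maps the sets $(M+i)X$ into disjoint arcs. This proves (i).

For fixed $(b,c)\in\mathbb Z^2\setminus\{0\}$ and large $q$, orthogonality and the Gauss sum bound give
$$\Big|\sum_{\omega\ne0}\chi_q(\omega)^b\,\mathbf e(cs\omega/q)\Big|\le\sqrt q\qquad(s\not\equiv0).$$
So the pairs $(\chi_q(\omega),\mathbf e(s\omega/q))$ become equidistributed, uniformly in $s$. This proves (ii) and (iii). □

**Lemma 3.2.** *Let $R\ge1$ and $0<\eta<1$. For some $q$ there are real symmetric $q\times q$ matrices $\Pi,Z,\gamma,\gamma_1,\dots,\gamma_R$ such that*

(i) *$\Pi$ is a projection of rank at least $(1-\eta)q$, $Z^2=\mathrm{Id}$, and both commute with $S$;*

(ii) *$Z,\gamma,\gamma_1,\dots,\gamma_R$ anticommute pairwise, and $\gamma^2=\gamma_r^2=\Pi$;*

(iii) *$\gamma^{(s)}$ anticommutes with $\gamma_r^{(s')}$ for all $r,s,s'$;*

(iv) *if $s\not\equiv0\pmod q$, then $(\gamma-\gamma^{(s)})^2$ has at most $\eta q$ eigenvalues below $2-2\eta$.*

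*Proof.* Apply Lemma 3.1 with $k=2^{h+R}$ and a parameter $\eta'\le\eta$, and take $q>k$. The numbers $h$ and $\eta'$ are chosen at the end. Let $u_\xi=q^{-1/2}(\mathbf e(\xi j/q))_{j\in\mathbb Z_q}$. The spaces
$$H_\omega=\operatorname{span}\{u_{\omega(M+i)}:0\le i<k\},\qquad\omega\in X,$$
are mutually orthogonal. Let $\Pi$ be the projection onto their sum.

Identify each $H_\omega$ with $(\mathbb C^2)^{\otimes(h+R)}$ through the binary digits of $i$. On it define the Jordan–Wigner matrices
$$\sigma_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes j}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\mathrm{Id}\quad(0\le j<h+R),\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(h+R)}.$$
On $\ker\Pi$ put $\sigma_j=0$ and $Z=\mathrm{Id}$. These operators are real in the standard basis, because $\overline{u_\xi}=u_{-\xi}$ and $X=-X$. Set $\gamma=h^{-1/2}\sum_{j<h}\sigma_j$ and $\gamma_r=\sigma_{h+r-1}$.

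On $H_\omega$, the shift $S^s$ is a scalar multiple of $\bigotimes_j\operatorname{diag}(1,\mathbf e(-2^j\omega s/q))$. Conjugation by it only multiplies the two entries of the off-diagonal factor of $\sigma_j$ by $\mathbf e(\pm2^j\omega s/q)$. Thus $\sigma_j^{(s)}$ and $\sigma_{j'}^{(s')}$ anticommute whenever $j\ne j'$, and (i)–(iii) follow. Moreover, on $H_\omega$,
$$(\gamma-\gamma^{(s)})^2=(2-2c_\omega)\mathrm{Id},\qquad c_\omega=\frac1h\sum_{j<h}\cos\frac{2\pi2^j\omega s}q.$$
For $s\not\equiv0$, Lemma 3.1(iii) shows that the mean of $c_\omega^2$ over $X$ is at most $1/h+\eta'$. By Markov's inequality, the number of eigenvalues below $2-2\eta$ is at most
$$\big(\eta'+\eta^{-2}(1/h+\eta')\big)q.$$
This is at most $\eta q$ if $h$ is large and $\eta'$ is small. □

The next lemma provides localization in time. An *arc* is a set of consecutive residues.

**Lemma 3.3.** *Let $D\ge1$ and $0<\eta<1$. For some $\ell$ there are orthogonal projections $P_1,\dots,P_D$ on $\mathbb R^{\mathbb Z_\ell}$ such that*

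(i) *$(1-\eta)\ell/2\le\operatorname{rank}P_t\le\ell/2$;*

(ii) *unless $t=t'$ and $s\equiv0\pmod\ell$, the matrix $P_t-P_{t'}^{(s)}$ has at most $\eta\ell$ eigenvalues of modulus below $\frac12\sqrt{1-\eta}$;*

(iii) *$\|P_t1_E-1_EP_t\|_{\rm HS}^2\le\eta\ell$ for every arc $E$;*

(iv) *$|\operatorname{tr}(1_ES^sP_t)|\le\eta\ell$ for every arc $E$ and every $s\not\equiv0\pmod\ell$.*

*Proof.* Let $K$ be a large odd integer depending only on $\eta$. Apply Lemma 3.2 with $R=DK$, and relabel the matrices $\gamma_r$ as $\gamma_{t,\kappa}$, where $t\in[D]$ and $\kappa\in\mathbb Z_K$. Put $\ell=qK$.

Identify $\mathbb C^q\otimes\mathbb C^K$ with $\mathbb C^\ell$ through their Fourier bases:
$$u_\omega\otimes u_f\mapsto u_{K\omega+f},\qquad\omega\in\mathbb Z_q,\quad|f|\le(K-1)/2.$$
This unitary map commutes with complex conjugation. Under it, $S_\ell=S_q\otimes W$, where $W$ is orthogonal and $W^q=S_K$. With $Q_\kappa=e_\kappa e_\kappa^*$, define
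$$\Gamma_t=\frac1{\sqrt2}\Big(\gamma\otimes\mathrm{Id}+\sum_\kappa\gamma_{t,\kappa}\otimes Q_\kappa\Big),\qquad P_t=\frac{\Pi\otimes\mathrm{Id}+\Gamma_t}2.$$
We have $\Gamma_t^2=\Pi\otimes\mathrm{Id}$, so $P_t$ is a projection. Since $\Gamma_t$ anticommutes with $\tilde Z=Z\otimes\mathrm{Id}$, its trace is zero. This gives (i).

Next, $2\sqrt2(P_t-P_{t'}^{(s)})=\Delta_1+\Delta_2$, where
$$\Delta_1=(\gamma-\gamma^{(s)})\otimes\mathrm{Id},\qquad\Delta_2=\sum_\kappa\big(\gamma_{t,\kappa}\otimes Q_\kappa-\gamma_{t',\kappa}^{(s)}\otimes W^sQ_\kappa W^{-s}\big).$$
These two matrices anticommute, so $8(P_t-P_{t'}^{(s)})^2=\Delta_1^2+\Delta_2^2$. If $q\nmid s$, then (ii) follows from Lemma 3.2(iv). If $s=qs'$, then
$$\Delta_2=\sum_\kappa(\gamma_{t,\kappa}-\gamma_{t',\kappa-s'})\otimes Q_\kappa.$$
Its square is $2\Pi\otimes\mathrm{Id}$ unless $t=t'$ and $K\mid s'$. This proves (ii).

For an arc $E$, let $\Theta=\sum_{q\kappa\in E}\mathrm{Id}\otimes Q_\kappa$. The vector $e_j\otimes e_\kappa$ corresponds to the sequence that equals $\psi(k/q-\kappa)$ for $k\equiv j\pmod q$ and vanishes elsewhere, where
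$$\psi(x)=\frac{\sin\pi x}{K\sin(\pi x/K)},\qquad|\psi(x)|\le\frac1{2\operatorname{dist}(x,K\mathbb Z)}.$$
Hence the $k$th diagonal entry of $\mathrm{Id}\otimes Q_\kappa$ is $\psi(k/q-\kappa)^2$. It follows that $\|1_E-\Theta\|_{\rm HS}^2$ is the sum of these entries over all pairs $(k,\kappa)$ for which exactly one of $k$ and $q\kappa$ lies in $E$.

If $k$ is at distance $d$ from the other part of the partition $\{E,E^c\}$, its contribution is at most $\min\{1,q/d\}$. Each distance occurs at most four times. Therefore
$$\|1_E-\Theta\|_{\rm HS}^2\le4\ell\,\frac{1+\log K}K. \tag{3.1}$$
Since $P_t$ commutes with $\Theta$, this gives (iii) for large $K$.

Finally, $\tilde Z$ commutes with $S$ and $\Theta$ and anticommutes with $\Gamma_t$. Thus
$$|\operatorname{tr}(1_ES^s\Gamma_t)|=\tfrac12\big|\operatorname{tr}\big((1_E-\tilde Z1_E\tilde Z)S^s\Gamma_t\big)\big|\le\sqrt\ell\,\|1_E-\Theta\|_{\rm HS}.$$
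For $s\not\equiv0$ we also have $\operatorname{tr}(1_ES^s)=0$, and hence $|\operatorname{tr}(1_ES^s(\Pi\otimes\mathrm{Id}))|\le\eta\ell$. Together with (3.1), this proves (iv). □

The blocks will be arranged according to a word with no long self-matching. This device is due to Haeupler and Shahrasbi [12].

**Lemma 3.4.** *If $D>4^{1/\eta}$, then for every $B$ there is a word $(t_1,\dots,t_B)\in[D]^B$ with the following property. Whenever $b_1<\dots<b_h$ and $b_1'<\dots<b_h'$ satisfy $b_l\ne b_l'$ and $t_{b_l}=t_{b_l'}$ for all $l$, we have $h<\eta B$.*

*Proof.* An increasing partial map without fixed points has no cycles, so the edges $b_l\to b_l'$ form disjoint paths. A uniformly random word therefore satisfies the $h$ equalities with probability $D^{-h}$. There are at most $4^B$ pairs of sequences, and $4^BD^{-\eta B}<1$. □

**Construction of $V_0$.** Fix a small $\eta>0$ and an integer $D>4^{1/\eta}$, and take $\ell,P_1,\dots,P_D$ from Lemma 3.3. For $N\ge\ell/\eta$, divide $[N]$ into $B=\lfloor N/\ell\rfloor$ consecutive blocks of length $\ell$ and one short, possibly empty, block. With the word from Lemma 3.4, put
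$$P=P_{t_1}\oplus\dots\oplus P_{t_B}\oplus0,\qquad V_0=\operatorname{ran}P.$$
We call $t_b$ the *type* of the $b$th block. Note that $(\frac12-\eta)N\le\dim V_0\le N/2$.

In the rest of this section, all implied constants are absolute, and $\eta$ is smaller than a suitable absolute constant.

**Lemma 3.5.** *Let $m\le\eta N/\ell$ and $|I|=|J|=N-m$. There are a subspace $Y\subset V_0$ of codimension $O(\eta^{1/2}N)$ and a linear map $L:Y\to\mathbb R^{N-m}$ such that*
$$\langle g,x-y\rangle=\langle Lg,x_I-y_J\rangle\qquad(g\in Y,\ x,y\in V_0) \tag{3.2}$$
*and $\|L\|_{\rm HS}^2\le(4+O(\eta^{1/4}))N$.*

*Proof.* Extend $i_l\mapsto j_l$ to a permutation $\pi$ of $[N]$, and let $Ue_i=e_{\pi(i)}$. Then $(Ux-y)_J=x_I-y_J$. Let $F$ be the union of the blocks fixed pointwise by $\pi$, and let $\Omega=[N]\setminus F$. Both $P$ and $U$ preserve $\mathbb R^F$ and $\mathbb R^\Omega$. Put $P'=UPU^*$, and let $\Delta$ be the restriction of $P'-P$ to $\mathbb R^\Omega$.

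(i) *Division into pieces.* Call $j$ a *break* if $\pi^{-1}(j+1)\ne\pi^{-1}(j)+1$. There are at most $3m$ breaks. Cut $[N]$ after $j$ whenever $j$ is a break, or one of $j$ and $\pi^{-1}(j)$ ends a full block. This produces at most $2B+3m+1\le6N/\ell$ intervals. Those contained in $\Omega$ are called *pieces*. For each piece $E$, the map $\pi^{-1}$ is a translation $j\mapsto j-s$ on $E$, and each of $E$ and $\pi^{-1}E$ lies in one block.

Call $E$ *exceptional* if one of these two blocks is the short block, or if $\ell\mid s$ and the two blocks have the same type. The pieces of the first kind have total length at most $2\ell$.

At most $4m$ blocks contain a break or an element outside $J$. Outside these blocks, an exceptional piece of the second kind is a whole block, and $s\ne0$ because $E\subset\Omega$. Such pieces form a self-matching as in Lemma 3.4, so there are fewer than $\eta B$ of them. The exceptional pieces therefore have total length at most
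$$2\ell+4m\ell+\eta N\le7\eta N.$$

(ii) *Small eigenvalues of $\Delta$.* A matrix with squared Hilbert–Schmidt norm at most $h$ is the sum of a matrix of norm at most $\eta^{1/4}$ and a matrix of rank at most $h\eta^{-1/2}$. We use this fact twice, together with the min–max principle for singular values.

For a nonexceptional piece, $1_E\Delta1_E$ is the compression to an arc of a matrix $P_{t'}^{(s)}-P_t$ covered by Lemma 3.3(ii). By Lemma 3.3(iii), deleting the entries that join this arc to its complement changes that matrix by at most $4\eta\ell$ in squared Hilbert–Schmidt norm. Hence the compression has $O(\eta^{1/2}\ell)$ eigenvalues of modulus below $\frac12\sqrt{1-\eta}-\eta^{1/4}$.

Applying Lemma 3.3(iii) to all the sets $E$ and $\pi^{-1}E$ also gives
$$\Big\|\Delta-\sum_E1_E\Delta1_E\Big\|_{\rm HS}^2=O(\eta N).$$
We sum over the pieces and count every dimension of an exceptional piece. It follows that $\Delta$ has $O(\eta^{1/2}N)$ eigenvalues of modulus below
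$$\beta=\tfrac12\sqrt{1-\eta}-2\eta^{1/4}.$$

(iii) *A trace estimate.* We have $\operatorname{tr}(1_EUP)=0$ unless $E$ and $\pi^{-1}E$ lie in the same block. In that case Lemma 3.3(iv) applies if $E$ is not exceptional. An exceptional piece contributes at most its length. Hence
$$\operatorname{tr}(1_\Omega UP)=O(\eta N). \tag{3.3}$$

(iv) *The map $L$.* Let $H\subset\mathbb R^\Omega$ be the spectral subspace of $\Delta^2$ for $[\beta^2,\infty)$. The square of a difference of two projections commutes with both, so $H$ is invariant under $P$ and $P'$.

For $g\in V_0$, put $g'=1_\Omega g\in V_0$. Suppose that $g'$ and $Ug'$ lie in $H$, and let
$$\lambda=(\Delta|_H)^{-1}(Ug'-g').$$
Then $P'\lambda-Ug'=P\lambda-g'$. This vector lies in $H$ and in the ranges of both $P$ and $P'$. It is therefore annihilated by $\Delta$, and so it is zero. For $x,y\in V_0$ we obtain
$$\langle\lambda,Ux-y\rangle=\langle P'\lambda,Ux\rangle-\langle P\lambda,y\rangle=\langle g',x-y\rangle.$$
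Also $\langle1_Fg,Ux-y\rangle=\langle1_Fg,x-y\rangle$.

Let $Y$ consist of those $g\in V_0$ for which $g',Ug'\in H$ and $1_Fg+\lambda$ vanishes outside $J$. Its codimension is $O(\eta^{1/2}N)$ by (ii). The map $Lg=(1_Fg+\lambda)_J$ satisfies (3.2). Finally, (3.3) gives
$$\|L\|_{\rm HS}^2\le\operatorname{rank}(P1_F)+\beta^{-2}\|(U-\mathrm{Id})P1_\Omega\|_{\rm HS}^2\le2\beta^{-2}\big(\dim V_0+O(\eta N)\big).$$
The last expression is at most $(4+O(\eta^{1/4}))N$. □

We use Gordon's escape theorem [10] in the following form. Let $\mathcal S$ be a closed subset of the unit sphere of $\mathbb R^d$, and let $w=\mathbb E\max_{z\in\mathcal S}\langle g,z\rangle$, where $g$ is standard Gaussian. If $G$ is an $r\times d$ standard Gaussian matrix and $w\le\sqrt{r-1}$, then
$$\mathbb P(\ker G\cap\mathcal S\ne\emptyset)\le\exp\big(-(\sqrt{r-1}-w)^2/2\big). \tag{3.4}$$

*Proof of Theorem 1.3.* Put $a=(\rho-2)/(A\rho)$. Since $A>8$, we have $4a<\frac12-\frac1\rho$. Construct $V_0$ as above, and let $m=\lfloor\delta N\rfloor$ with $\delta\le\eta/\ell$. For each pair $I,J$, let $\mathcal S_{I,J}$ be the closure of
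$$\{x-y:\ x,y\in V_0,\ \|x-y\|=1,\ \|x_I-y_J\|^2\le a\}.$$
Let $g$ be standard Gaussian in $V_0$, and let $g_Y$ be its projection onto the space $Y$ of Lemma 3.5. By (3.2),
$$\langle g,z\rangle\le\sqrt a\,\|Lg_Y\|+\|g-g_Y\|\qquad(z\in\mathcal S_{I,J}).$$
Thus each nonempty $\mathcal S_{I,J}$ has $w\le(2\sqrt a+O(\eta^{1/4}))\sqrt N$.

Take $r=\dim V_0-\lceil N/\rho\rceil$, and let $G:V_0\to\mathbb R^r$ be standard Gaussian. We can fix $\eta$ so small that $\sqrt{r-1}-w\ge c\sqrt N$ for all large $N$, where $c=c(\rho,A)>0$. By (3.4), the probability that $\ker G$ meets some $\mathcal S_{I,J}$ is at most
$$\binom Nm^2e^{-c^2N/2}\le(e/\delta)^{2\delta N}e^{-c^2N/2}.$$
This is less than one if $\delta$ is small enough. For a suitable $G$, we thus have $\dim\ker G\ge N/\rho$ and $a_m(\ker G)\ge a$. Any $n$-dimensional subspace of $\ker G$ gives the required frame. □

**Remark 3.6.** The frame vectors can be made pairwise different, as is assumed in [14]. Add to $V_0$ one vector with distinct coordinates. Identity (3.2) holds on the enlarged space after two more linear conditions are imposed on $g$, so the proof is unchanged. A uniformly random $n$-dimensional subspace of $\ker G$ then almost surely lies in no hyperplane $\{x_i=x_j\}$.

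## 4 Stability of random frames

In this section $V$ is a uniformly random $n$-dimensional subspace of $\mathbb R^N$, and $n/N\to\alpha=1/\rho$. Define
$$a_*(x)=\Big(\frac{1-\sqrt{2x}}{\sqrt2-\sqrt x}\Big)^2.$$
This function is a decreasing involution of $[0,\frac12]$. Theorem 1.4 states that $a_m(V)\to a_*(\alpha)$ in probability.

We need the strong asymptotic freeness theorem of Fan, Sun and Wang [6], which is the real counterpart of a theorem of Male [18]. Suppose that a tuple of deterministic real symmetric matrices converges strongly, that is, the normalized traces and norms of all polynomials in it converge to those of a tuple in a $C^*$-algebra with a faithful trace. Then, almost surely, it converges strongly jointly with a normalized GOE matrix, whose limit is a semicircular element free from the limiting tuple. Strong convergence passes to matrix coefficients (see [18]) and to continuous functional calculus.

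The following lemma uses an estimate of the kind introduced by Lehner [16].

**Lemma 4.1.** *Fix $k$, and let $Y_N$ be operators on $\mathbb R^k\otimes\mathbb R^N$. Suppose that, along a partition of $[N]$, each $Y_N$ is a direct sum of copies of finitely many fixed positive definite matrices. Suppose also that the copies of each matrix occupy a positive limiting fraction of $[N]$. Put*
$$G=\lim_{N\to\infty}(\mathrm{id}\otimes N^{-1}\operatorname{tr})(Y_N^{-1}).$$
*If $\Lambda$ is a symmetric $k\times k$ matrix with $\Lambda\prec(1-\alpha)G^{-1}$, then $Y_N-\Lambda\otimes\mathrm{Id}$ is positive definite on $\mathbb R^k\otimes V$ with probability at least $1-e^{-cN}$, for some $c>0$ and all large $N$.*

*Proof.* The $Y_N$ are the images of one element $Y\in M_k\otimes\mathcal A$ under faithful representations of a finite-dimensional $C^*$-algebra $\mathcal A$. The normalized traces converge to a faithful trace $\tau$. So real symmetric generators of $\mathcal A$ converge strongly.

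Choose $\alpha'>\alpha$ such that $\Lambda'=(1-\alpha')G^{-1}\succ\Lambda$. Let $w$ be a semicircular element free from $\mathcal A$, and let $p$ be its upper spectral projection of trace $\alpha'$.

In the free product Hilbert space, let $E_1$ project onto the vacuum and the reduced words whose first letter is not from $\mathcal A$. Let $E_2$ project onto the vacuum and the remaining reduced words. Then
$$E_1+E_2\succeq1,\qquad E_1bE_1=\tau(b)E_1\quad(b\in\mathcal A),\qquad E_2pE_2=\alpha'E_2.$$
The second relation shows that $Y^{-1/2}(G^{-1/2}\otimes E_1)$ is a partial isometry. Hence $Y\succeq G^{-1}\otimes E_1$. The other two relations give $pE_1p\succeq(1-\alpha')p$. Writing $p$ also for $\mathrm{Id}\otimes p$, we obtain
$$p(Y-\Lambda'\otimes1)p\succeq0. \tag{4.1}$$

Realize $V$ as the span of the top $n$ eigenvectors of a GOE matrix $W_N$. Choose a bounded continuous real function $f$ with $f(w)=f(w)p$ that equals $1$ on an upper half-line of semicircular measure greater than $\alpha$. With probability tending to one, $f(W_N)$ is the identity on $V$. By (4.1) and strong convergence,
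$$f(W_N)(Y_N-\Lambda'\otimes\mathrm{Id})f(W_N)\succeq-o(1).$$
Thus the least eigenvalue of the compression of $Y_N-\Lambda\otimes\mathrm{Id}$ to $\mathbb R^k\otimes V$ exceeds a positive constant with probability tending to one.

This eigenvalue is an $O(1)$-Lipschitz function, in the Hilbert–Schmidt metric, of a rotation carrying a fixed subspace to $V$. Concentration of measure on $SO(N)$ (see [19, Chapter 5]) now gives the exponential bound. □

*Proof of Theorem 1.4.* (i) First fix $0<a<a_*(\alpha)$. We show that $a_m(V)\ge a$ with probability tending to one.

There are $e^{o(N)}$ pairs $I,J$. It suffices to prove that the largest probability that (1.2) fails for one pair is exponentially small. The edges $i_l\to j_l$ form loops and $m$ paths on $[N]$, where an isolated vertex counts as a path. By passing to subsequences, we need only treat a sequence of pairs for which the number of loops is $(1-\theta+o(1))N$, with $\theta\in[0,1]$ fixed.

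Put $h=\sqrt{2a}<1$ and $\alpha_1=a_*(a)=2(1-h)^2/(2-h)^2$. Then $\alpha_1>\alpha$. Define $s,t_1>1$ by
$$s^2=\frac{(2-h)(2-h^2)}{h(2-2h+h^2)},\qquad t_1^2=\frac{(2-h)(2-2h+h^2)}{h(2-h^2)}.$$
These numbers satisfy $st_1=(2-h)/h$ and $1+a(s^2-1)=s/t_1$. Substitution gives
$$\frac{t_1^2-1}{t_1(s+t_1)}=\alpha_1,\qquad\frac{1+a(s^2-1)}{s^2}\Big(1+\alpha_1(s^2-1)\frac{t_1^2}{t_1^2-1}\Big)=1-\alpha_1. \tag{4.2}$$
We use the variables $z=x-y$ and $v=x+y$. An edge $i\to j$ contributes $\frac14(z_i+z_j+v_i-v_j)^2$ to $\|x_I-y_J\|^2$.

**Case 1.** $\theta>\alpha_1$.

Choose $t\ge t_1$ with $\theta(t^2-1)/(t(s+t))=\alpha_1$. In the coordinates $(z,v)$, set
$$K=\operatorname{diag}\Big(\frac1{s^2-1},\frac1{t^2-1}\Big),\qquad\Lambda=K+\operatorname{diag}(a,0).$$
Take a large integer $\ell$ and a small $\eta>0$. Keep $\lfloor(1-\eta)\theta N/\ell\rfloor$ disjoint subpaths with $\ell$ vertices and $\lfloor(1-\eta)(1-\theta)N\rfloor$ loops, and discard all other edges. This is possible for large $N$ because $m=o(N)$. Let $Q_N$ be the quadratic form of the retained edges. Then $Y_N=Q_N+K\otimes\mathrm{Id}$ has the form required in Lemma 4.1.

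We compute $G$. An isolated vertex contributes $K^{-1}$, and a loop contributes $\operatorname{diag}((s^2-1)/s^2,\ t^2-1)$. The form of a path differs from that of a cycle by a term of rank one. Hence its contribution per vertex tends, as $\ell\to\infty$, to
$$\frac1{2\pi}\int_{-\pi}^\pi(K+b_\omega b_\omega^*)^{-1}d\omega=\frac{1+st}{s+t}\operatorname{diag}\Big(\frac{s^2-1}s,\frac{t^2-1}t\Big),\qquad b_\omega=\begin{pmatrix}\cos(\omega/2)\\ i\sin(\omega/2)\end{pmatrix}.$$
Here we used the Sherman–Morrison formula and the fact that $\cos^2\phi/(s^2\cos^2\phi+t^2\sin^2\phi)$ has mean $1/(s(s+t))$.

As $\ell\to\infty$ and $\eta\to0$, the matrix $\Lambda^{1/2}G\Lambda^{1/2}$ therefore tends to $\operatorname{diag}(d_1,d_2)$, where
$$d_1=\frac{1+a(s^2-1)}{s^2}\Big(1+\alpha_1(s^2-1)\frac{t^2}{t^2-1}\Big),\qquad d_2=1-\theta\frac{t^2-1}{t(s+t)}=1-\alpha_1.$$
Since $t\ge t_1$, (4.2) gives $d_1\le1-\alpha_1$. Both numbers are less than $1-\alpha$, so Lemma 4.1 applies for suitable fixed $\ell$ and $\eta$. With exponentially small probability of failure, it gives $Q_N(z,v)\ge a\|z\|^2$ on $V\times V$.

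**Case 2.** $\theta\le\alpha_1$.

Keep only $\lfloor(1-\eta)(1-\theta)N\rfloor$ loops. Their form depends on $z$ alone. We use $k=1$, $K=1/(s^2-1)$ and $\Lambda=K+a$. As $\eta\to0$,
$$\Lambda G\to\frac{1+a(s^2-1)}{s^2}\big(1+\theta(s^2-1)\big)\le1-\alpha_1$$
by (4.2). Lemma 4.1 applies again.

(ii) Next fix $a_*(\alpha)<a<1$. We show that $a_1(V)<a$ with probability tending to one. This suffices because $a_m(V)\le a_1(V)$.

Let $P$ be the projection onto $V$. If $a_1(V)\ge a$, then $\|Sx-y\|^2\ge a\|x-y\|^2$ for $x,y\in V$. Expanding the squares gives
$$\|P(S-a)P\|\le1-a.$$
By asymptotic freeness [4], $(S,P)$ converges in $*$-distribution, in probability, to $(u,p)$. Here $u$ is a Haar unitary and $p$ is a projection of trace $\alpha$ free from it. Put $c=pup$, regarded as an element of the algebra compressed by $p$. By comparing high moments, it is enough to prove that $\|c-a\|>1-a$.

The free $*$-cumulants of $c$ of order $k$ are $\alpha^{k-1}$ times those of $u$ [21, Theorem 14.10]. Thus $c$ is $R$-diagonal, and $|c-a|$ has the same distribution as $|c+au'|$, where $u'$ is a Haar unitary free from $c$. Symmetrized singular value distributions of free $R$-diagonal elements add by free convolution [11]. Hence the symmetrized distribution of $|c-a|$ has $R$-transform
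$$R(\alpha g)+aR(ag),\qquad R(g)=\frac{\sqrt{1+4g^2}-1}{2g}.$$
For $\lambda>\|c-a\|$, let $g>0$ be its Cauchy transform at $\lambda$. Analytic continuation gives $\lambda=1/g+R(\alpha g)+aR(ag)$. Putting $t=1/(2g)$, we obtain a bound of Akemann–Ostrand type (cf. [1]):
$$\|c-a\|\ge\min_{t\ge0}F(t),\qquad F(t)=t+\frac{\sqrt{t^2+\alpha^2}-t}\alpha+\sqrt{t^2+a^2}.$$

Suppose that $F(t)\le1-a$ for some $t$. Then $t>0$, since $F(0)=1+a$. Put $b=1-(\sqrt{t^2+\alpha^2}-t)/\alpha\in(0,1)$, so that $t=\alpha b(2-b)/(2(1-b))$. Our assumption reads $\sqrt{t^2+a^2}\le b-t-a$. It implies $b>2a$ and $2t(b-a)\le b(b-2a)$. Therefore
$$\alpha\le\frac{(1-b)(b-2a)}{(2-b)(b-a)}=\frac{1+2a-\sigma}{2+a-\sigma},\qquad\sigma=b+\frac{2a}b.$$
We have $2\sqrt{2a}\le\sigma<1+2a$, and the last fraction decreases in $\sigma$ on this range. Its value at $2\sqrt{2a}$ is $a_*(a)$. Hence $\alpha\le a_*(a)$, that is, $a\le a_*(\alpha)$. This contradicts the choice of $a$. □

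## 5 Examples

The first example shows that a single erasure behaves differently from two or more.

**Example 5.1.** Repeat each vector of an orthonormal basis $r$ times in succession, and divide by $\sqrt r$. Let $m<r$. For each $b\in[n]$, the received entries in positions $(b-1)r+1,\dots,br-m$ come from the $b$th basis vector, whichever coefficients are erased. Hence $C_m^2\le r/(r-m)$. Erasing $m$ copies of one vector shows that equality holds.

In particular, $C_1=\sqrt2$ is possible with $N=2n$ in every dimension. In contrast, let $m\ge2$ and consider any frame of the minimal size $N=2n-1+m$, such as those in [14, Theorem 6.7]. Theorem 1.2 gives
$$C_m^2\ge1+\frac n{m-1}.$$

**Example 5.2.** Let $N/n\to\rho$, $m\to\infty$ and $m=o(N)$. The table lists the limiting bounds on $C_m$ given by the three theorems, with $A\downarrow8$ in Theorem 1.3.

| $\rho$ | Lower bound for all frames | Upper bound from Section 3 | Limit for random frames |
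|---|---|---|---|
| 2.001 | 44.7 | 126.5 | 2830 |
| 2.01 | 14.2 | 40.1 | 284.6 |
| 2.1 | 4.69 | 12.96 | 30.05 |
| 3 | 2.00 | 4.90 | 4.56 |
| 10 | 1.50 | 3.16 | 1.99 |

In this regime the ratio of the upper bound to the lower bound is $2\sqrt{\rho/(\rho-1)}$, which is less than $2\sqrt2$ for every $\rho>2$.
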